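# A Short Proof of the Optimality Criterion for Symmetric Matrix Scalings

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A\neq0$ be a nonnegative square matrix. Among the matrices $XAX^{-1}$, with $X$ positive diagonal, one seeks to minimize the ratio of the largest to the smallest non-zero element. This problem was reduced by v. Golitschek and Schneider to maximizing a parametric minimum cycle mean, and they characterized the optimal parameters. We prove their theorem, together with the formula of Rothblum and Schneider for the least ratio, by one shortest path argument and the elimination of one real variable.

*Subject Classifications:* AMS(MOS): 65F35, 05C22.

## 1. Introduction

The least ratio attainable by a symmetric scaling has been approached from two sides. Rothblum and Schneider [12] passed to a linear program and expressed the ratio through cycles and pairs of cycles. Later v. Golitschek and Schneider [7] reduced the problem to maximizing the minimum cycle mean $\varphi(s)$ of a graph depending on a parameter $s$. Their main result, [7, Theorem 5], characterizes the maximal points of $\varphi$. Both their algorithm and their proof of the formula of [12] rest on it. Parametric network algorithms for the problem were subsequently given by Orlin and Rothblum [11].

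In [7], two constraints joining the same ordered pair of vertices are merged into one arc, whose weight has a corner as a function of $s$. The argument then establishes that $\varphi$ is piecewise linear, obtains two critical cycles by a passage to the limit, and finally undoes the merging to reach the formula.

We leave the constraints separate. Every cycle then defines a straight line, and at a fixed height a non-horizontal line gives an upper or a lower bound for $s$. A single comparison of these bounds yields the existence of an optimum, its value, and the two critical cycles. This is where the saving lies. We need no continuity or limit argument, no duality theorem of linear programming, and no description of extreme points. No outside result is used in the proofs.

After fixing notation in Sect. 2, we prove two short lemmas in Sect. 3. Section 4 derives Theorems 3, 5 and 6 of [7] in full generality. Sections 5 and 6 are supplements on the algorithm of [7] and on asymmetric scalings.

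## 2. Notations

Throughout, $A\ne0$ is a nonnegative $n\times n$ matrix, not necessarily irreducible, and

$$V:=\{1,\dots,n\},\qquad E_0:=\{(i,j):A_{ij}>0\},\qquad a_{ij}:=\log A_{ij}\quad\text{for }(i,j)\in E_0 .$$

For $X=\operatorname{diag}(e^{x_1},\dots,e^{x_n})$, let $\alpha(X)$ be the ratio of the largest to the smallest non-zero element of $XAX^{-1}$. Thus $\log\alpha(X)$ is the length of the shortest interval containing all the numbers $x_i+a_{ij}-x_j$, $(i,j)\in E_0$.

**Problem 1.** Determine $\alpha:=\inf_X\alpha(X)$ and the matrices $X$ which attain it.

Each arc $(i,j)\in E_0$ gives rise to two *steps*:

- a *forward* step $e$ from $i$ to $j$, with $D(e):=a_{ij}$ and $N(e):=1$;
- a *backward* step $e$ from $j$ to $i$, with $D(e):=-a_{ij}$ and $N(e):=-1$.

A *path* is a possibly empty sequence of consecutive steps which visits no vertex twice. A *cycle* is a non-empty closed sequence of consecutive steps with distinct initial vertices. In particular, a loop gives cycles of length one, and any other arc, traversed forth and back, gives a cycle of length two. The set of cycles is finite and non-empty.

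For a cycle $c$, let $|c|$ be its number of steps, and let $D(c)$ and $N(c)$ be the sums over these steps. We set

$$\ell_c(s):=\frac{D(c)-sN(c)}{|c|},\qquad \varphi(s):=\min_c\ell_c(s),\qquad s\in\mathbb R .$$

We shall see in (4.1) that this is the function $\varphi$ of [7]. Reversing $c$ changes the signs of $D(c)$ and $N(c)$, so $\varphi\le0$.

We call $c$ *active at $s$* if $\ell_c(s)=\varphi(s)$. In that case

$$\varphi(t)\le\ell_c(t)=\varphi(s)+(s-t)\frac{N(c)}{|c|}\qquad\text{for all }t. \tag{2.1}$$

Finally, for cycles with $N(c_2)<0<N(c_1)$, we write

$$I(c_1,c_2):=\frac{D(c_2)N(c_1)-D(c_1)N(c_2)}{|c_2|N(c_1)-|c_1|N(c_2)},$$

and we define

$$\lambda^*:=\min\Big(\{D(c)/|c|:N(c)=0\}\ \cup\ \{I(c_1,c_2):N(c_2)<0<N(c_1)\}\Big). \tag{2.2}$$

The set in (2.2) is non-empty, since a cycle with $N(c)\neq0$ can be paired with its reversal.

## 3. Fundamental Results

The first lemma eliminates $x$, and the second eliminates $s$.

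**Lemma 1.** *Let $s,\lambda\in\mathbb R$. The system*

$$s+\lambda\le x_i+a_{ij}-x_j\le s-\lambda,\qquad(i,j)\in E_0, \tag{3.1}$$

*has a solution $x\in\mathbb R^n$ if and only if $\lambda\le\varphi(s)$.*

*Proof.* Give each step the weight $w(e):=D(e)-sN(e)-\lambda$. Then (3.1) says that $x_j\le x_i+w(e)$ for every step $e$ from $i$ to $j$, while $\lambda\le\varphi(s)$ says that every cycle has nonnegative weight. The first statement implies the second by summation around the cycle.

Conversely, let $x_j$ be the least weight of a path ending at $j$. Given a step $e$ from $i$ to $j$, append it to a path of weight $x_i$ ending at $i$. The result is either a path ending at $j$, or such a path followed by a cycle. In both cases its weight $x_i+w(e)$ is at least $x_j$. $\square$

**Lemma 2.** *The function $\varphi$ attains the maximum $\lambda^*$, and its maximal points form a closed interval. At each of them there are active cycles $c,c'$, possibly equal, with $N(c')\le0\le N(c)$.*

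*Proof.* Fix $\lambda$, and put $r(c):=(D(c)-\lambda|c|)/N(c)$ when $N(c)\ne0$. The inequality $\lambda\le\varphi(s)$ means that, for every cycle $c$,

$$\lambda\le \frac{D(c)}{|c|}\ \text{ if }N(c)=0,\qquad s\le r(c)\ \text{ if }N(c)>0,\qquad s\ge r(c)\ \text{ if }N(c)<0. \tag{3.2}$$

Finitely many bounds on $s$ are compatible if and only if no lower bound exceeds an upper bound. For $N(c_2)<0<N(c_1)$ we have

$$r(c_1)-r(c_2)=\left(\frac{|c_1|}{N(c_1)}-\frac{|c_2|}{N(c_2)}\right)\big(I(c_1,c_2)-\lambda\big), \tag{3.3}$$

and the first factor is positive. So some $s$ satisfies $\lambda\le\varphi(s)$ if and only if $\lambda\le\lambda^*$. Hence $\max\varphi=\lambda^*$, and the maximal points form the closed interval given by (3.2) with $\lambda=\lambda^*$.

Now take $\lambda=\lambda^*$ and a maximal point $s$. If $\lambda^*=D(c)/|c|$ with $N(c)=0$, then $c$ is active at $s$, and we take $c'=c$. Otherwise $\lambda^*=I(c_1,c_2)$ for some pair. Then (3.2) and (3.3) force $r(c_1)=s=r(c_2)$, that is, $\ell_{c_1}(s)=\ell_{c_2}(s)=\lambda^*$. We take $c=c_1$ and $c'=c_2$. $\square$

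*Remark 1.* The ingredients are classical. Lemma 1 is the criterion for the existence of a potential, due to Gallai [5] and, for matrices, to Fiedler and Pták [4]. In substance it is [7, Lemma 3], and scalings between two bounds are also treated in [1, 6]. The comparison of bounds in Lemma 2 is one step of Fourier–Motzkin elimination [13, Sect. 12.2]. Regarding cycles as linear functions of a parameter is standard in parametric network problems, see e.g. [2, 10]. Our contribution is only the shorter route to the theorems below. We know [11] only through its abstract and cannot exclude some overlap with it.

## 4. Symmetric Scaling of Matrices

The solution of Problem 1 can now be read off. The next theorem contains [7, Theorem 3] and the formula of Rothblum and Schneider ([12, Theorem 6], [7, Theorem 6]). Call an interval *admissible* if, for some $x$, it contains all the numbers $x_i+a_{ij}-x_j$, $(i,j)\in E_0$.

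**Theorem 1.** *The infimum in Problem 1 is attained, and*

$$\log\alpha=-2\max_s\varphi(s)=-2\lambda^* .$$

*The shortest admissible intervals are exactly the intervals $[s^*+\varphi(s^*),\,s^*-\varphi(s^*)]$ for which $s^*$ is a maximal point of $\varphi$. A matrix $X$ is optimal if and only if $x$ solves (3.1) with $\lambda=\lambda^*$ and with $s$ some maximal point of $\varphi$.*

*Proof.* Write a compact interval as $[s+\lambda,s-\lambda]$. Its length is $-2\lambda$, and by Lemma 1 it is admissible if and only if $\lambda\le\varphi(s)$. By Lemma 2 the least admissible length is $-2\lambda^*$, and it occurs exactly when $\lambda=\varphi(s)=\lambda^*$. The optimal $X$ are those for which $x$ fits into such an interval. $\square$

To state the main theorem in its original form, we recall the notation of [7]. Let $E$ consist of the arcs of $E_0$ and their reversals, and call $D(e)-sN(e)$ the *cost* of the step $e$. For $(i,j)\in E$ there is a forward step from $i$ to $j$ of cost $a_{ij}-s$, or a backward step of cost $s-a_{ji}$, or both. Let $d^s_{ij}$ be the least cost available. Then (3.1) is the system $x_i+d^s_{ij}-x_j\ge\lambda$, $(i,j)\in E$.

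For a directed cycle $\beta$ of $(V,E)$, let $d^s(\beta)$ be the sum of $d^s$ over its arcs. Let $N_1,N_2,N_3$ count the arcs of $\beta$ on which the cost $d^s_{ij}$ is attained by the forward step, by the backward step, and by both, respectively. Put

$$n_{1s}(\beta):=N_1-(N_2-N_3),\qquad n_{2s}(\beta):=(N_1-N_3)-N_2 .$$

Choosing one step on each arc of $\beta$ produces a cycle $c$, and every cycle arises in this way. Its cost $|c|\ell_c(s)$ is at least $d^s(\beta)$, with equality exactly when all chosen steps are cheapest. Hence

$$\varphi(s)=\min_\beta d^s(\beta)/|\beta| . \tag{4.1}$$

Call $\beta$ *minimal at $s$* if it attains this minimum. The active cycles are then the cheapest choices on the minimal $\beta$. Resolving all ties forward, or all backward, shows that

$$n_{1s}(\beta)=\max N(c),\qquad n_{2s}(\beta)=\min N(c), \tag{4.2}$$

where $c$ ranges over the cheapest choices on $\beta$.

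**Theorem 2** (v. Golitschek and Schneider [7, Theorem 5]). *For $s^*\in\mathbb R$, each of the following conditions implies the other two.*

(1) *$s^*$ is a maximal point of $\varphi$.*

(2) *There are directed cycles $\beta,\beta'$, possibly equal, which are minimal at $s^*$ and satisfy $n_{2s^*}(\beta')\le0\le n_{1s^*}(\beta)$.*

(3) *Whenever $\beta$ is minimal at $s$, we have $n_{1s}(\beta)\ge n_{2s}(\beta)\ge0$ if $s>s^*$, and $n_{2s}(\beta)\le n_{1s}(\beta)\le0$ if $s<s^*$.*

*Proof.* By (4.2), condition (2) asks for cycles $c,c'$ active at $s^*$ with $N(c')\le0\le N(c)$. Condition (3) says that $(s-s^*)N(c)\ge0$ whenever $c$ is active at $s$.

(1)$\Rightarrow$(2): This is Lemma 2.

(2)$\Rightarrow$(1): Use (2.1) at $s=s^*$, with $c$ for $t\ge s^*$ and with $c'$ for $t\le s^*$.

(1)$\Rightarrow$(3): Use (2.1) with $t=s^*$.

(3)$\Rightarrow$(1): Suppose that $s^*$ is not maximal. Let $t$ be the maximal point nearest to $s^*$, put $s:=(s^*+t)/2$, and let $c$ be active at $s$. Since $\varphi(s)<\varphi(t)$, (2.1) gives $(s-t)N(c)>0$. But $s-t=-(s-s^*)$, which contradicts (3). $\square$

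*Remark 2.* The properties of $\varphi$ in [7, Theorem 4] are also immediate. As a minimum of finitely many lines with slopes in $[-1,1]$, the function $\varphi$ is concave, piecewise linear, and Lipschitz with constant 1. Inequality (4.14) of [7] is (2.1) for the two extreme choices in (4.2).

*Remark 3.* The cycles which traverse one arc forth and back contribute the value 0 to (2.2). They may be omitted if there is any other cycle $c$, for then $c$ and its reversal contribute a value $\le0$. If there is no other cycle, then $\alpha=1$.

*Example.* In the example of [7, Sect. 6], the non-zero elements have the logarithms $a_{11}=a_{23}=1$, $a_{12}=a_{32}=2$, $a_{13}=4$. With $\rho=-\lambda\ge0$, the conditions (3.2) become

$$|s-1|\le\rho,\qquad |s-\tfrac32|\le\rho,\qquad |s+1|\le3\rho,\qquad |s-4|\le3\rho .$$

The last two require $\rho\ge5/6$, and $\rho=5/6$, $s=3/2$ satisfies all four. Hence $\log\alpha=5/3$. In this form the task is a weighted centre problem on a line, for which the reduction to pairs is familiar, see [3].

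## 5. An Algorithm for Problem 1

Written in terms of lines, Algorithm 3 of [7] is a cutting plane method [9] in one variable. It also has a brief justification.

*Algorithm 1*

*Step 0.* Start with $L=-\infty$, $U=+\infty$, the functions $y_1=y_2=0$, and an arbitrary $s$.

*Step 1.* Find $\varphi(s)$ and a directed cycle $\beta$ minimal at $s$, for instance by a method of Karp's type [8]. Write $n_r:=n_{rs}(\beta)$.

a) If $n_2\le0\le n_1$, go to Step 2.

b) If $n_1<0$, set $L:=s$ and $y_1(t):=\varphi(s)+(s-t)n_1/|\beta|$. If $n_2>0$, set $U:=s$ and $y_2(t):=\varphi(s)+(s-t)n_2/|\beta|$.

c) Replace $s$ by the point where $y_1$ and $y_2$ agree.

d) If $s\in\{L,U\}$, go to Step 2. Otherwise repeat Step 1.

*Step 2.* Solve (3.1) with $\lambda=\varphi(s)$ by shortest paths, as in Lemma 1.

**Theorem 3.** *In exact arithmetic, Algorithm 1 reaches Step 2 after finitely many passes. At that point $s$ maximizes $\varphi$, so that Step 2 yields an optimal scaling.*

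*Proof.* An exit at a) is justified by Theorem 2.

By (4.2), each $y_r$ is zero or one of the lines $\ell_c$, so $y_r\ge\varphi$. After b), $y_1$ is nondecreasing, $y_2$ is nonincreasing, and they are not both constant. For finite $L$ and $U$, respectively,

$$y_1(L)=\varphi(L)\le y_2(L),\qquad y_2(U)=\varphi(U)\le y_1(U).$$

Hence the new point $s$ is unique and lies in $[L,U]$, and everywhere

$$\varphi\le\min\{y_1,y_2\}\le y_1(s)=y_2(s).$$

If $s\in\{L,U\}$, the right side equals $\varphi(s)$, which justifies an exit at d). Otherwise $L<s<U$, and the next pass either exits at a) or makes $s$ an endpoint. The intervals $[L,U]$ are nested, so no point is examined twice. Finitely many lines have only finitely many crossing points, so the process stops. $\square$

## 6. Asymmetric Scaling

Let $B\ne0$ be a nonnegative rectangular matrix. Its scalings $XBY$, with $X,Y$ positive diagonal, are the upper right blocks of the symmetric scalings of

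$$A=\begin{pmatrix}0&B\\0&0\end{pmatrix}$$

by $\operatorname{diag}(X,Y^{-1})$. Forward and backward steps alternate along every cycle of $A$. Thus $N(c)=0$ throughout, and $\varphi$ is constant. By Theorem 1, the least ratio $\gamma$ for $B$ satisfies

$$\tfrac12\log\gamma=-\min_c D(c)/|c| ,$$

and it is attained by every solution of (3.1) with $s=0$ and $\lambda=\lambda^*$. This recovers the formula of [7, Theorem 7].
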